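# How Accurate Is the Gaussian Benchmark? Nearly $1/n$ Approximation of Maximum Spurious Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum spurious correlation is the largest sample correlation between a noise variable and a linear combination of $s$ out of $p$ covariates that are independent of it. Fan, Shao and Zhou approximated its distribution with error of order $(d^7/n)^{1/8}$, where $d=s\log(pn)$. Recent central limit theorems reduce this to $(d^3/n)^{1/2}$, up to a logarithm. We show that the error is much smaller if the noise has a density bounded below on some interval. The covariates may be discrete, and their covariance matrix is arbitrary. Up to powers of $\log n$, the error is at most $d^2/n$ when the noise or the covariates have vanishing third moments, and this order is optimal. With arbitrary skewness it is at most the smaller of $d^{7/2}/n$ and $(d^3/n)^{3/4}$. For lattice noise the error can be of order $n^{-1/2}$.

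*Keywords:* High dimension, spurious correlation, Berry–Esseen bound, singular covariance, log-concavity.

## 1. Introduction

Studies in genomics, economics and other fields often record far more variables than subjects. A selection procedure applied to such data can return a few covariates that fit the response well, even if the response is unrelated to all of them. How good must a fit be before it counts as evidence?

Fan, Shao and Zhou (2018) proposed comparing the fit with the maximum spurious correlation $\hat R_n(s,p)$, the best correlation that $s$ of the $p$ covariates achieve with pure noise. Their Theorem 3.1 approximates the law of $\sqrt n\hat R_n(s,p)$ by that of a Gaussian supremum. With $d=s\log(pn)$, their error bound has order $(d^7/n)^{1/8}$, provided that a sparse condition number of the covariance matrix is at most polynomial in $pn$.

Gaussian approximation of maxima has advanced considerably since then. For unrestricted covariance, the power of $1/n$ rose to $1/6$ [Chernozhukov, Chetverikov and Kato (2017)], $1/4$ [Chernozhukov et al. (2022)], $1/3$ [Gao and Zhang (2026)] and finally $1/2$ [Lopes and Masini (2026), Chernozhukov et al. (2026), He and Cheng (2026)]. For spurious correlations, these results lead to the bound
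$$C\,(d^3/n)^{1/2}\log n; \tag{1.1}$$
see Remark 3.1. Under coordinatewise tail conditions, the underlying rate is sharp even for symmetric observations [Chernozhukov et al. (2026), Theorem 4].

More is known under additional structure. Das and Lahiri (2021) allow $\log p=o(\sqrt n)$ for independent coordinates with vanishing odd moments. Koike (2026) obtains expansions with error near $1/n$ for vectors that have a Stein kernel and a nondegenerate covariance matrix. Expansions for coordinatewise studentized means are studied in arXiv:2612.33613 and arXiv:2612.50355.

In this paper we prove a nearly $1/n$ bound for $\hat R_n(s,p)$ that needs neither a density for the covariates nor any eigenvalue condition. In the absence of skewness, the bound has the optimal power of $d$. It then extends the range of the approximation from $d\ll n^{1/3}$ to $d\ll n^{1/2}$, up to logarithms.

There are three difficulties. The process being maximized is degenerate whenever $s\ge2$. The covariates provide no smoothing. Finally, the sample variances in the denominator fluctuate by more than the accuracy we seek. We extract smoothness from the scalar noise, and control derivatives through the faces of a polyhedron, weighted by their exterior angles.

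Several ingredients come from earlier work. The normal cone argument is due to Nazarov (2003), and lower-dimensional faces were used by Fang et al. (2023). Logistic smoothing and angle estimates for pairs of facets appear in Chernozhukov et al. (2026) and He and Cheng (2026). Log-concavity of facet measures is used in the latter paper and by Lopes and Masini (2026). Klartag and Sodin (2012) showed in one dimension that random coefficients can give a $1/n$ rate. Our main additions are remainder estimates for faces of codimension two (Lemma 5.2) and their use with a low-rank smoothing vector (Lemmas 5.1 and 5.3).

Section 2 gives the conditions, Section 3 the results, and Section 4 an application. The theorem is proved in Section 5. The appendices contain the proofs of the lemmas and the lower bounds.

## 2. Setting, conditions, and notation

Let $\varepsilon_1,\dots,\varepsilon_n$ and $X_1,\dots,X_n$ be independent random samples from the laws of $\varepsilon\in\mathbb R$ and $X\in\mathbb R^p$. The covariance matrix $\Sigma$ of $X$ has unit diagonal and may be singular. For $Z\sim N(0,\Sigma)$, put
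$$\hat R_n(s,p)=\sup_\alpha\widehat{\rm corr}_n(\varepsilon,\alpha^{\rm T}X),\qquad R^*(s,p)=\sup_\alpha\frac{\alpha^{\rm T}Z}{(\alpha^{\rm T}\Sigma\alpha)^{1/2}}.$$
The suprema are over $\alpha$ with at most $s$ nonzero entries and $\alpha^{\rm T}\Sigma\alpha>0$. Here $\widehat{\rm corr}_n$ is Pearson's correlation, with $0/0=0$. We study
$$\rho_n=\sup_{t\ge0}\big|\mathbb P\{\sqrt n\hat R_n(s,p)\le t\}-\mathbb P\{R^*(s,p)\le t\}\big|.$$

**Condition 2.1.** $X=\Sigma^{1/2}U$, where $\mathbb EU=0$, $\mathbb EUU^{\rm T}=I$ and $\|a\cdot U\|_{\psi_2}\le K$ for all unit vectors $a$. Also $\mathbb E\varepsilon=0$, $\mathbb E\varepsilon^2=1$ and $\|\varepsilon\|_{\psi_2}\le K$.

**Condition 2.2.** There are $c_0>0$ and an interval of length $\ell_0>0$ such that $\mathbb P(\varepsilon\in A)\ge c_0\,{\rm Leb}(A)$ for every Borel subset $A$ of that interval.

The first is the moment condition of Fan, Shao and Zhou (2018). The second is additional. It concerns only the noise and allows atoms. Set $\kappa=0$ if all third moments of $U$ vanish, and $\kappa=|\mathbb E\varepsilon^3|$ otherwise.

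Constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(K,c_0,\ell_0)$. We write $|\cdot|$ for Euclidean length or cardinality, $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|_{\rm tr}$ for the trace norm. The letter $G$ denotes a standard Gaussian vector, $D_h$ is the derivative along $h$, and $P_uf(x)=\mathbb Ef(x+\sqrt uG)$.

## 3. Accuracy of the Gaussian approximation

**Theorem 3.1.** *Assume Conditions 2.1 and 2.2. For $n\ge3$, $1\le s\le p$ and $d=s\log(pn)$,*
$$\rho_n\le C(\log n)^3\left[\frac{d^2}{n}+\kappa\min\left\{\frac{d^{7/2}}{n},\Big(\frac{d^3}{n}\Big)^{3/4}\right\}\right]. \tag{3.1}$$
*The constant does not depend on $s,p,n$ or $\Sigma$.*

**Remark 3.1.** With probability $1-C/n$, the statistic $\sqrt n\hat R_n(s,p)$ is within $Cd/\sqrt n$ of a maximum of $e^{Cd}$ normalized sums of sub-exponential variables, provided $d\le cn$. Corollary 2 of Chernozhukov et al. (2026) therefore gives (1.1) under Condition 2.1 alone. We claim no novelty for this deduction. The bound (3.1) has smaller order whenever $d^3\log^8n=o(n)$. If $s$ is fixed and $p$ is polynomial in $n$, it is $n^{-1}$ times a power of $\log n$, whatever the skewness.

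The next result shows that the first term in (3.1) is optimal as a function of $(d,n)$, up to powers of $\log n$. It also shows that Condition 2.2 cannot simply be dropped.

**Proposition 3.1.**

(a) *If $\varepsilon\sim N(0,1)$, $X\sim N(0,I_p)$ and $s=1$, then $\rho_n\ge c\min\{1,(\log p)^2/n\}$ for $n\ge8$ and all $p$ exceeding an absolute constant.*

(b) *If $s=p=1$ and $\varepsilon,X$ are uniform on $\{-1,1\}$, then $\rho_n\ge cn^{-1/2}$ for all large even $n$.*

**Remark 3.2.** We do not know the best power of $d$ in the term $\kappa d^{7/2}/n$, nor the best power of $\log n$.

## 4. Application to spurious discoveries

Let $q_\alpha$ be the upper $\alpha$-quantile of $R^*(s,p)$. Suppose that a linear fit on at most $s$ covariates is declared a discovery when its correlation with the response exceeds $q_\alpha/\sqrt n$. If the response is independent noise, the probability of a discovery is at most $\alpha$ plus the right side of (3.1), for every selection method.

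When $\Sigma=I_p$, the variable $R^*(s,p)^2$ is the sum of the $s$ largest of $p$ independent $\chi^2_1$ variables. For $\kappa=0$, this calibration is valid if $s\log(pn)=o(n^{1/2}/\log^{3/2}n)$, compared with $o(n^{1/7})$ in Fan, Shao and Zhou (2018). Estimating an unknown $\Sigma$ introduces a separate error, which we do not study.

## 5. Proofs

We may assume that $n$ is large and $d^2\log^3n\le n$. Choose $C_0$ with $\mathbb P\{R^*(s,p)>C_0\sqrt d\}\le1/n$. For sufficiently small constants $c_1,c_2$, put
$$\tau=c_1/\sqrt{\log n},\qquad \beta=c_2n/\sqrt d.$$

A term is *negligible* if it is $O(e^{-Md})$, where $M$ can be made arbitrarily large by enlarging the constants in the main terms. Our sums have at most $e^{Cd}$ terms, and the derivatives that occur are bounded by $e^{Cd}$, with $C$ independent of $M$. Since $d\ge\log n$, we omit negligible additive terms from inequalities.

### 5.1. Technical lemmas

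Let $a_1,\dots,a_m$ be unit vectors forming a basis of $\mathbb R^m$, with $m\le e^{Cd}$ and Gram matrix $\Gamma\succeq n^{-2}I$. For $x\in\mathbb R^m$ we use the coordinates $x_j=a_j\cdot x$, with partial derivatives $\partial_j$. Thus $\nabla=\sum_ja_j\partial_j$ and $D_h=\sum_jh_j\partial_j$. The Laplacian $\Delta$ is the Euclidean one.

Let $U\in\mathbb R^m$ be centered and isotropic with bounded sub-Gaussian constant. Define $V$ by $V_j=U_j^2-1$. Put $\mathcal O=\{x:x_j\ge0\text{ for all }j\}$ and
$$H(x)=\Big(1+\sum_je^{-\beta x_j}\Big)^{-1}=\mathbb P(x+\zeta\in\mathcal O).$$
Here $\zeta_j=\beta^{-1}\log(E_j/E_0)$, with independent standard exponentials $E_0,\dots,E_m$. For an index set $J$ with $1\le|J|\le4$, write $\partial_J=\prod_{j\in J}\partial_j$ and
$$F^u=P_uH,\qquad g_J^u=\partial_JF^u.$$

Let $\Pi_J$ project onto the span of $\{a_j:j\in J\}$. Let $\mathcal K_J$ be the intersection of their positive cone with the unit ball. With volume taken in dimension $|J|$, define
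$$w_J=(\tau/\sqrt d)^{|J|}(\det\Gamma_J)^{1/2}\,{\rm vol}(\mathcal K_J).$$
Then $w_j=\tau/\sqrt d$ and $w_{jk}=\tau^2\vartheta\sin\vartheta/(2d)$, where $\vartheta$ is the angle between $a_j$ and $a_k$.

A *smoothing pair* is $(\Xi,\Xi_0)=(BY,BY_0)$, of one of two types.

1. $B=\tau I$ and $Y=Y_0$ is standard Gaussian.
2. $Y$ and $Y_0$ have densities on $\mathbb R^N$, $N\ge8$, proportional to $(N-|y|^2)_+$ and $1\{|y|^2\le N\}$. The matrix $B$ satisfies $|B^{\rm T}a|\asymp\tau|a|$ on the span of any four of the $a_j$.

Fix such a pair, and define the translation-invariant seminorm
$$\|f\|_\Xi=\sup_x\{\mathbb E|f(x+\Xi)|+\mathbb E|f(x+\Xi_0)|\}.$$

**Lemma 5.1.** *For all $u>0$, $\big\|\sum_{1\le|J|\le4}w_Jg_J^u\big\|_\Xi\lesssim1$. The same holds with $1_{\mathcal O}$ in place of $H$.*

From now on, $\sum'$ runs over $1\le|J|\le2$, and $\mathcal R_kf(x;h)=f(x+h)-\sum_{l<k}D_h^lf(x)/l!$.

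**Lemma 5.2.** *Let $n^{-1}\lesssim u\lesssim1$ and $r^2\lesssim u/d$. With $L^q$ norms taken over $U$,*
$$\Big\|{\sum}'w_J\|\nabla^2g_J^u\|_{\rm tr}\Big\|_\Xi\lesssim\frac d{\tau u}, \tag{5.1}$$
$$\Big\|{\sum}'w_J\|\mathcal R_2g_J^u(\cdot\,;rU)\|_2\Big\|_\Xi\lesssim\frac{r^2d}{\tau u}, \tag{5.2}$$
$$\Big\|{\sum}'w_J\|\mathcal R_3g_J^u(\cdot\,;rU)\|_1\Big\|_\Xi\lesssim\frac{|r|^3d^2}{\tau^2u^{3/2}}. \tag{5.3}$$

For a singleton, set $\Xi_J=\Xi_0$ and $|h|_J=|h_j|$. For a pair, set $\Xi_J=\Xi$ and
$$|h|_J=|h_j|+|h_k|+|h_j-h_k|/|a_j-a_k|.$$

**Lemma 5.3.** *There are bilinear forms $c_J$, which may depend on $Y_0$ but not on $x$ or $u$, such that*
$$\mathbb ED_hD_{h'}F^u(x+\Xi)=\frac d{\tau^2}{\sum}'w_J\,\mathbb E\{c_J(h,h')g_J^u(x+\Xi_J)\}. \tag{5.4}$$
*Outside an event whose contribution is negligible, $|c_J(h,h')|\lesssim|\Pi_Jh||\Pi_Jh'|$. For $J=\{j,k\}$, also $|c_J(h,h')|\lesssim|h|_J|h'|_J/|a_j+a_k|$.*

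Define the commuting operators
$$S_{r,\lambda}f(x)=\mathbb Ef(x+rU+\lambda V),\quad S_r=S_{r,0},\quad \mathcal Tf=\tfrac16\mathbb ED_U^3f,\quad \mathcal Mf=\mathbb ED_UD_Vf.$$
For a large constant $C_1$, suppose that $C_1d/\beta\le t\le2C_0\sqrt d$ and $0\le\lambda\le t/n$. Call $\{j,k\}$ *opposed* if $|a_j+a_k|<t/(C_1\sqrt d)$, and put
$$\mathcal D=\{x:x_j+x_k\ge t/2\text{ for all opposed pairs}\}.$$
Write $f\prec b$ if $|\mathbb Ef(x+\Xi)|\lesssim b$ for every $x$. Write $f\prec'b$ if this holds with the extra term $e^{Cd}\mathbb P(x+\Xi\notin\mathcal D)$, where $C$ does not depend on $C_1$.

**Lemma 5.4.** *For every $v>0$, $\Delta F^v\prec d/\tau^2$. For $u,r$ as in Lemma 5.2,*
$$\mathcal TF^u\prec\frac{d^{3/2}}{\tau^2\sqrt u},\qquad\lambda\mathcal MF^u\prec'\frac{d^{3/2}}{\tau^2n}, \tag{5.5}$$
$$(S_r-P_{r^2})\mathcal TF^u\prec\min\Big\{\frac{r^2d^{5/2}}{\tau^3u^{3/2}},\frac{|r|^3d^{7/2}}{\tau^4u^2}\Big\}, \tag{5.6}$$
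$$(S_r-P_{r^2}-r^3\mathcal T)F^u\prec\frac{r^4d^2}{\tau^3u}, \tag{5.7}$$
$$S_{r,\lambda}F^u-(1+r^3\mathcal T+r\lambda\mathcal M)F^{u+r^2}\prec'\frac{(r^4+n^{-2})d^2}{\tau^3u}. \tag{5.8}$$
*If $\max_{|J|\le2}|h|_J\lesssim\sqrt{nd}$, then*
$$\lambda D_h\mathcal TF^u\prec'\frac{d^3}{\tau^3u\sqrt n}. \tag{5.9}$$

The lemmas are proved in Appendix A.

### 5.2. Proof of Theorem 3.1

**Step 1: A smooth component of the noise.** We use a standard splitting argument. Let $\xi$ be uniform on the middle half of the interval in Condition 2.2, and let $\gamma$ be an independent standard normal variable. For small $c_1$, the sum $\xi+\tau\gamma$ leaves the interval with probability at most $n^{-20}$. Conditioned on staying inside, it has density at most $4/\ell_0$. This conditional law is therefore a mixture component of the law of $\varepsilon$, with weight $\pi_0=c_0\ell_0/4$.

Removing the conditioning changes the law of $\varepsilon$ by at most $n^{-20}$ in total variation. It changes the first three moments by $O(n^{-10})$ and keeps the sub-Gaussian norm bounded. These changes are absorbed in the estimates below. We may thus assume
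$$\varepsilon_i=\xi_i+\tau\chi_i\gamma_i,$$
where the pairs $(\xi_i,\chi_i)$ are i.i.d., $\chi_i$ is Bernoulli$(\pi_0)$, and the $\gamma_i$ are independent standard normal variables, independent of these pairs.

Let $\theta^0\in\mathbb R^n$ be the centered noise vector divided by its length, and let $\mathcal N=\{i>n/2:\chi_i=1\}$. Let $Q$ project onto the vectors that are supported on $\mathcal N$ and orthogonal to both $(1,\dots,1)$ and $(\xi_1,\dots,\xi_n)$. Write $N={\rm rank}\,Q$, and let $\mathcal F$ be generated by the pairs $(\xi_i,\chi_i)$, $(I-Q)\gamma$ and $|Q\gamma|$.

Both $(I-Q)\theta^0$ and $|Q\theta^0|$ are $\mathcal F$-measurable. Given $\mathcal F$, the direction of $Q\theta^0$ is uniform. If $N\ge8$, draw $\varrho\in(0,1)$, conditionally independently, with $\varrho^2\sim{\rm Beta}(N/2,2)$. Otherwise put $\varrho=1$. Set
$$\theta=(I-Q)\theta^0+\varrho Q\theta^0.$$
For $N\ge8$ we have $Q\theta=N^{-1/2}|Q\theta^0|Y$, where $Y$ has the type 2 density on the range of $Q$.

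The law of $\theta$ is invariant under permutations within each of the halves $\{i\le n/2\}$ and $\{i>n/2\}$. Moment bounds for the sample mean, the sample variance and the beta variable give
$$|\theta|\le1,\qquad\|\sqrt n\theta_i-\varepsilon_i\|_6\lesssim n^{-1/2}. \tag{5.10}$$
Put
$$u_0=\frac{d\log n}n,\qquad u_i=u_0+\sum_{l\le i}\theta_l^2,\qquad v_i=u_0+\frac in.$$
Bernstein's inequality and the beta tail show that, with probability $1-O(n^{-10})$,
$$N\asymp n,\quad|Q\theta^0|\asymp\tau,\quad|\theta-\theta^0|+\max_i\theta_i^2\lesssim\frac{\log n}n,\quad u_i\asymp v_i\ \text{ for all }i. \tag{5.11}$$

**Step 2: Discretization.** Write $X_i=\Sigma^{1/2}U^{(i)}$. The admissible vectors $\Sigma^{1/2}\alpha/|\Sigma^{1/2}\alpha|$ form a set $\mathcal A$, which is a union of at most $p^s$ unit spheres in subspaces of dimension at most $s$. Take a symmetric $n^{-1}$-net of each sphere, and list all net points as $a_1^0,\dots,a_m^0$. Then $m\le e^{Cd}$, whatever $\Sigma$ is.

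Set $a_j=(\sqrt{1-n^{-2}}\,a_j^0,\,n^{-1}e_j)\in\mathbb R^{p+m}$. Append an independent standard Gaussian vector in $\mathbb R^m$ to each $U^{(i)}$, and project onto the span of the $a_j$. This puts us in the setting of Section 5.1, and we keep the notation $U^{(i)}$. If the original third moments vanish, then $\mathcal T=0$.

Fix $t_0\le C_0\sqrt d$ and put $\lambda=t_0/(2n)$. Let $\mathbf 1$ have coordinates $\mathbf 1_j=1$, and set
$$W^{(i)}=\sum_{l>i}(\theta_lU^{(l)}+\lambda V^{(l)}).$$
Let $\hat\sigma(a)$ be the sample standard deviation of $a\cdot U^{(i)}$, with divisor $n$. Bernstein's and Hoeffding's inequalities and a covering argument give, with probability $1-C/n$ and uniformly over $a\in\mathcal A$,
$$\Big|\frac1n\sum_i(a\cdot U^{(i)})^2-1\Big|+|a\cdot\bar U|\lesssim\sqrt{d/n},$$
$$\Big|\sum_i\theta_i^0\,a\cdot U^{(i)}\Big|\lesssim\sqrt d,\qquad\Big|\sum_i(\theta_i-\theta_i^0)\,a\cdot U^{(i)}\Big|\lesssim\frac{\sqrt d\log n}n.$$
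The same bounds hold for the appended coordinates, and $\max_j|\zeta_j|\lesssim d/\beta$. On this event, $\sqrt n\hat R_n\le t_0$ if and only if
$$\inf_{a\in\mathcal A}\Big\{t_0\hat\sigma(a)+\sum_i\theta^0_i\,a\cdot U^{(i)}\Big\}\ge0.$$

Because $\hat\sigma$ is a seminorm, passing from $\mathcal A$ to the $a_j$ changes the infimum by $O(\sqrt d/n)$. Also,
$$\hat\sigma(a_j)=1+\frac1{2n}\sum_iV_j^{(i)}+O(d/n).$$
The infimum is therefore within $\delta=Cd^{3/2}/n$ of $\min_j(t_0\mathbf 1+W^{(0)}+\zeta)_j$. Up to $C/n$, the probability $\mathbb P(\sqrt n\hat R_n\le t_0)$ lies between the two values of $\mathbb EH(t\mathbf 1+W^{(0)})$ at $t=t_0\pm\delta$.

Nazarov's inequality [Chernozhukov, Chetverikov and Kato (2017), Lemma A.1] states that the maximum of $m\ge2$ jointly Gaussian $N(0,1)$ variables falls in an interval of length $\eta$ with probability at most $C\eta\sqrt{\log m}$. Since $u_n=1+O(d\log n/n)$ on (5.11), the same discretization gives
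$$|\mathbb EF^{u_n}(t\mathbf 1)-\mathbb P(R^*\le t_0)|\lesssim d^2\log n/n.$$
Moreover, $\mathbb P(R^*\le\eta)\le\eta$. By monotonicity of distribution functions, it suffices to treat $C_2\delta\le t_0\le C_0\sqrt d$ for a large constant $C_2$. In this range $\beta t\ge C_1d$ and $n\lambda\le2t/3$. It remains to bound
$$\mathcal E=\mathbb EH(t\mathbf 1+W^{(0)})-\mathbb EF^{u_n}(t\mathbf 1).$$

**Step 3: Smoothing along the replacement path.** We explain how Lemma 5.4 applies to expectations at $t\mathbf 1+W^{(i)}$.

If $i\le n/2$, condition on $\mathcal F$ and all the $U^{(l)}$. This fixes $\theta_l$ and $u_l$ for $l\le n/2$. The point has the form $x+BY$, where
$$B^{\rm T}a=N^{-1/2}|Q\theta^0|\;Q\,(a\cdot U^{(l)})_{l\le n}.$$
For a fixed unit vector $a$ and $N\asymp n$, the squared length of $Q(a\cdot U^{(l)})_l$ is within $N/10$ of $N$ with probability $1-Ce^{-cn}$. To see this, apply Bernstein's inequality to the sum over $\mathcal N$ and Hoeffding's inequality to the at most two removed directions. A covering argument and a union bound over at most $m^4$ subspaces now show that $B$ gives a type 2 pair.

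If $i>n/2$, condition on $\theta$ and all the $U^{(l)}$. Now $u_{i-1}\gtrsim1$. Write $F^u=P_{\tau^2}F^{u-\tau^2}$ and use a type 1 pair.

In either case, the required bounds on the conditioned variables fail with probability $O(n^{-10})$. Since $\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}H|\lesssim\beta^k$ for $k\le3$, the functions $F^u,\mathcal TF^u,\mathcal MF^u$ are $O(n^3)$. These failures contribute $O(1/n)$ in total.

Finally, $V_j\ge-1$. For an opposed pair, the sum of the two coordinates of $t\mathbf 1+W^{(i)}$ is thus at least
$$2t/3+(a_j+a_k)\cdot\sum_{l>i}\theta_lU^{(l)}.$$
Conditioning on $\theta$ shows that the point lies outside $\mathcal D$ with probability at most $2m^2e^{-cC_1^2d}$. This remains true if $\lambda$ is reduced or $\tau G$ is added. The extra terms in $\prec'$ therefore have negligible expectation.

**Step 4: Gaussian replacement.** By the bound on $\Delta F^v$, replacing $H$ by $F^{u_0}$ costs $O(u_0d/\tau^2)$. Since $\theta$ is independent of the covariates,
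$$\mathbb EF^{u_{i-1}}(t\mathbf 1+W^{(i-1)})=\mathbb E(S_{\theta_i,\lambda}F^{u_{i-1}})(t\mathbf 1+W^{(i)}).$$
Apply (5.8) and sum, using $\mathbb E\theta_i^4\lesssim n^{-2}$ and $\sum_iv_i^{-1}\lesssim n\log n$. This gives
$$\mathcal E=\sum_i\mathbb E(\theta_i^3A_i+\theta_iA_i')+O(d^2\log^3n/n),$$
where
$$A_i=\mathcal TF^{u_i}(t\mathbf 1+W^{(i)}),\qquad A_i'=\lambda\mathcal MF^{u_i}(t\mathbf 1+W^{(i)}).$$

Both $A_i$ and $A_i'$ are symmetric in $\theta_1,\dots,\theta_i$. We may therefore replace $\theta_i^3$ and $\theta_i$ by their averages over the $k_i$ indices $l\le i$ in the same half as $i$. By (5.10), these averages equal $n^{-3/2}\mathbb E\varepsilon^3$ and $0$, up to $L^1$ errors $O(n^{-3/2}k_i^{-1/2})$ and $O((nk_i)^{-1/2})$. They are fixed by the conditioning in Step 3. Using (5.5) and $\sum_i(ik_i)^{-1/2}\lesssim\log n$, we obtain
$$|\mathcal E|\lesssim\frac{d^2\log^3n}n+\kappa n^{-3/2}\sum_i|\mathbb EA_i|. \tag{5.12}$$

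**Step 5: Cancellation of skewness.** By (5.5), the last term of (5.12) is $O(\kappa(d^3/n)^{1/2}\log n)$. This proves (3.1) if $d^3>n$, so assume $d^3\le n$.

Let $A_i^0$ be $A_i$ with $\lambda=0$. The variables $V_j$ and $(V_j-V_k)/|a_j-a_k|$ are centered with bounded sub-exponential norms. Hence $h=\sum_{l>i}V^{(l)}$ satisfies the hypothesis of (5.9), except with negligible probability. Integrating along $\lambda h$ gives
$$|\mathbb EA_i-\mathbb EA_i^0|\lesssim\frac{d^3}{\tau^3v_i\sqrt n}. \tag{5.13}$$

The permutation of indices that sends $a_j^0$ to $-a_j^0$ preserves $\Gamma$, $H$ and $\mathbf 1$. It changes the sign of each moment $\mathbb EU_jU_kU_l$. Consequently,
$$A_n^0=\mathcal TF^{u_n}(t\mathbf 1)=0.$$
The second bound in (5.6) gives $|\mathbb EA_{l-1}^0-\mathbb EA_l^0|\lesssim n^{-3/2}d^{7/2}/(\tau^4v_l^2)$. Summing over $l>i$,
$$|\mathbb EA_i^0|\lesssim\frac{d^{7/2}}{\tau^4v_i\sqrt n}. \tag{5.14}$$

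For the other term in the minimum, put $q=(d/n)^{1/4}$. We claim that
$$|\mathbb EA_i^0|\lesssim\frac{qd^2}{\tau^3v_i}. \tag{5.15}$$
If $v_i<q^2d$, this follows from (5.5). Otherwise, replace $\mathcal T$ in $A_i^0$ and $A_n^0$ by $\mathcal T_q=q^{-3}(S_q-P_{q^2})$. By (5.7), the cost is of the order claimed. Next,
$$(S_r-P_{r^2})\mathcal T_qF^u=r^3\mathcal T_q\mathcal TF^u+\mathcal T_q(S_r-P_{r^2}-r^3\mathcal T)F^u.$$
Averaging over translations preserves $\prec$. By (5.6) and (5.7), the right side is therefore
$$\prec\ \tau^{-3}\big(|r|^3q^{-1}d^{5/2}u^{-3/2}+r^4q^{-3}d^2u^{-1}\big).$$
Telescoping over $l>i$ gives at most $C\tau^{-3}v_i^{-1}(n^{-1/2}q^{-1}d^{5/2}+n^{-1}q^{-3}d^2)$. This proves (5.15).

Substitute (5.13)–(5.15) into (5.12). Since $\sum_iv_i^{-1}\lesssim n\log n$ and $qd^2/\sqrt n=(d^3/n)^{3/4}$, we obtain (3.1). $\square$

## Appendix A. Proof of Lemmas 5.1–5.4

Put $f_J^u=\partial_JP_u1_{\mathcal O}$. If $\phi_u$ is the $N(0,uI)$ density, then
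$$f_J^u(x)=(\det\Gamma_J)^{-1/2}\int_{\mathcal O_J}\phi_u(y-x)\,dy,\qquad\mathcal O_J=\{y\in\mathcal O:y_j=0,\ j\in J\}.$$
This function is positive, and it is log-concave by Prékopa's theorem. For $u\gtrsim1/n$, it is at most $n^Ce^{-|\Pi_Jx|^2/(2u)}$.

Since $g_J^u=\mathbb Ef_J^u(\cdot+\zeta)$, it suffices to prove Lemmas 5.1 and 5.2 for $f_J^u$. Write $\Lambda_k^u=\sum_{|J|=k}w_Jf_J^u$ and $\Lambda^u=\sum_{k=1}^4\Lambda_k^u$.

### A.1. Proof of Lemma 5.1

Let $\psi$ be the density of $Y$ or $Y_0$. Put $\hat a_j=B^{\rm T}a_j$, and use hats for objects built from these vectors. For real $b_1,\dots,b_m$, let
$$\mathcal H_J=\{y:b_j+\hat a_j\cdot y=0\text{ for }j\in J,\quad b_l+\hat a_l\cdot y>0\text{ for }l\notin J\}.$$
By the coarea formula, $\int f_J^u(x+By)\psi(y)\,dy$ is the mean of $(\det\hat\Gamma_J)^{-1/2}\int_{\mathcal H_J}\psi$ at $b_j=(x+\sqrt uG)_j$. The assumption on $B$ gives
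$$w_J(\det\hat\Gamma_J)^{-1/2}\asymp{\rm vol}(d^{-1/2}\hat{\mathcal K}_J).$$
We must therefore bound $\sum_J{\rm vol}(d^{-1/2}\hat{\mathcal K}_J)\int_{\mathcal H_J}\psi$, uniformly in the $b_j$.

The vector $\hat\Pi_Jy$ is constant on $\mathcal H_J$. Every marginal of $\psi$ of dimension at most four is bounded by $Ce^{-|z|^2/4}$. Thus faces with $|\hat\Pi_Jy|>C\sqrt d$ contribute $O(1)$ in total, for large $C$.

On any other face, $|y-v|^2\le|y|^2+C'$ for $v\in d^{-1/2}\hat{\mathcal K}_J$. Hence $\psi(y)\le\psi^+(y-v)$ for a function $\psi^+$ with $\int\psi^+\lesssim1$. In the Gaussian case, take $\psi^+=e^{C'/2}\psi$. In the other cases, replace $N-|y|^2$ by $N+C'-|y|^2$, which multiplies the integral by at most $(1+C'/N)^{N/2+1}$.

The sets $\mathcal H_J-d^{-1/2}\hat{\mathcal K}_J$ are orthogonal products. They are disjoint, because $y$ is the point of the polyhedron $\{y:b_j+\hat a_j\cdot y\ge0\text{ for all }j\}$ nearest to $y-v$. The remaining sum is thus at most $\int\psi^+$. $\square$

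### A.2. Estimates for Gaussian convolutions

Let $f=P_uw$, where $|w|\le L=e^{Cd}$ and $n^{-1}\lesssim u\lesssim1$. For unit vectors $h^1,\dots,h^k$ and $k\le4$,
$$|D_{h^1}\cdots D_{h^k}f|\lesssim(d/u)^{k/2}P_u|w|. \tag{A.1}$$
Indeed, differentiating the kernel produces $u^{-k/2}$ times a polynomial of degree $k$ in the variables $h^i\cdot G$. The event that one of them exceeds $C\sqrt d$ in absolute value contributes negligibly.

If $w>0$, then $\mu=\nabla\log f(x)$ satisfies
$$|\mu|^2\le(2/u)\log\{L/f(x)\}. \tag{A.2}$$
To see this, tilt the law of $G$ by $w(x+\sqrt uG)/f(x)$. Its mean becomes $\sqrt u\mu$. Jensen's inequality for $e^{\sqrt u\mu\cdot G}$ gives $u|\mu|^2\le\log(L/f(x))+u|\mu|^2/2$.

Suppose also that $w$ is log-concave and $r^2\lesssim u/d$. We claim that, for a constant $C_3$ and $v=C_3^2r^2$,
$$\|\mathcal R_2f(x;rU)\|_2\lesssim Cr^2(d/u)f(x)+f(x)-P_vf(x). \tag{A.3}$$

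First suppose that $f(x)<e^{-M'd}$, with $M'$ large. Log-concavity gives $f(x+h)\le f(x)e^{\mu\cdot h}$. By (A.2), both $\|f(x+rU)\|_2$ and $\sup_{v'\le v}P_{v'}f(x)$ are $O(\sqrt{Lf(x)})$. Together with (A.1), this shows that both sides of (A.3) are negligible. So are the derivatives of $P_{v'}f$ at $x$ up to order four. We may therefore assume $|\mu|^2\lesssim d/u$.

We use Talagrand's comparison theorem [Vershynin (2018), Theorems 8.5.5 and 8.6.1]. For a bounded set $T\ni0$ with $\sigma=\sup_{y\in T}|y|$, and $z\ge0$,
$$\mathbb P\Big\{\sup_Ty\cdot U>C\big(\mathbb E\sup_Ty\cdot G+z\sigma\big)\Big\}\le2e^{-z^2}.$$
It implies that every closed convex neighborhood $\mathcal C$ of $0$ satisfies
$$\mathbb P(U\notin\mathcal C)\lesssim\mathbb P(C_3G\notin\mathcal C)^8. \tag{A.4}$$
Indeed, let $T$ be the polar of $\mathcal C/C_3$. We may assume that $\eta=\mathbb P(C_3G\notin\mathcal C)$ lies in $(0,1/4]$. Since $1-\Phi(1/\sigma)\le\eta$, we have $\sigma\le2$ and $e^{-1/\sigma^2}\lesssim\eta$. The Gaussian supremum has median at most one, so its mean is bounded by Gaussian concentration. Taking $z=3/\sigma$ proves (A.4).

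As $|r\mu|\lesssim1$, two applications of the Cauchy–Schwarz inequality give
$$\|e^{r\mu\cdot U}1\{U\notin\mathcal C\}\|_2\lesssim\mathbb P(C_3G\notin\mathcal C)^2\lesssim\mathbb E\big[e^{C_3r\mu\cdot G}1\{C_3G\notin\mathcal C\}\big].$$
The function $\varphi(z)=f(x+rz)e^{-r\mu\cdot z}/f(x)$ is log-concave, with maximum one at zero. Apply the last display to $\mathcal C=\{\varphi\ge y\}$ and integrate over $0<y<1$. Minkowski's inequality yields
$$\|f(x)e^{r\mu\cdot U}-f(x+rU)\|_2\lesssim f(x)e^{v|\mu|^2/2}-P_vf(x).$$
Since $\|e^{r\mu\cdot U}-1-r\mu\cdot U\|_2\lesssim r^2d/u$, this proves (A.3).

### A.3. Proof of Lemma 5.2

**Step 1: Summed Laplacians.** The following identity is a polyhedral analogue of the divergence identity for Newton tensors [Reilly (1973)]. We have
$$\nabla f_J=\Pi_J\nabla f_J+\sum_{l\notin J}(I-\Pi_J)a_l\,f_{J\cup l}.$$
Taking the divergence and summing gives
$$\Delta\Lambda_k=\sum_{|J|=k}w_J\,{\rm tr}(\Pi_J\nabla^2f_J)+\sum_{|J|=k+1}D_{b_J}f_J, \tag{A.5}$$
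where $b_J=\sum_{l\in J}w_{J\setminus l}(I-\Pi_{J\setminus l})a_l$.

The vector $(I-\Pi_{J\setminus l})a_l$ has length $(\det\Gamma_J/\det\Gamma_{J\setminus l})^{1/2}$. It points along the inward unit normal $\nu_l$ of the flat side $\mathcal K_{J\setminus l}$ of $\mathcal K_J$. Thus
$$b_J=(\tau/\sqrt d)^k(\det\Gamma_J)^{1/2}\sum_l{\rm vol}(\mathcal K_{J\setminus l})\nu_l.$$
The unit normal integrates to zero over $\partial\mathcal K_J$, and the spherical part of this boundary has area $|J|\,{\rm vol}(\mathcal K_J)$. Hence $|b_J|\le|J|w_J\sqrt d/\tau$.

Apply (A.1) to $f_J^u=P_{u/2}f_J^{u/2}$ in (A.5). This gives $|\Delta\Lambda_k^u|\lesssim d\Lambda^u/(\tau u)$ for $k\le3$. Log-concavity and (A.2) give
$$\|\nabla^2f_J\|_{\rm tr}\le2|\nabla f_J|^2/f_J-\Delta f_J\le C(d/u)f_J-\Delta f_J.$$
Summing, we find
$$\sum_{1\le|J|\le3}w_J\|\nabla^2f_J^u\|_{\rm tr}\lesssim\frac d{\tau u}\Lambda^u. \tag{A.6}$$
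Now apply $\Delta$ to (A.5), use (A.1) with $w=\Delta f_J^{u/2}$, and then use (A.6). For $k\le2$ this gives
$$|\Delta^2\Lambda_k^u|\lesssim\Big(\frac d{\tau u}\Big)^2\Lambda^u. \tag{A.7}$$
Lemma 5.1 and (A.6) prove (5.1). With (A.3) and $P_vf-f=\frac12\int_0^v\Delta P_{v'}f\,dv'$, they also prove (5.2).

**Step 2: Thin directions of a face.** Fix $x$. By Section A.2, we may discard the sets $J$ with $f_J^u(x)<e^{-M'd}$, and reinsert them later at negligible cost.

For a remaining $J$, let $\nu$ be the probability measure on $\mathcal O_J$ with density proportional to $\phi_u(y-x)$. Its mean is $z=x+u\nabla\log f_J^u(x)$. Thus $z\in\mathcal O_J$ and $|z-x|\lesssim\sqrt{ud}$. Let $\Pi$ be the spectral projection of ${\rm Cov}(\nu)$ for the eigenvalues below $u/2$. Its range contains $a_j$ for $j\in J$. We claim that
$${\rm rank}\,\Pi\lesssim d,\qquad|(I-\Pi)a_l|\lesssim z_l/\sqrt u. \tag{A.8}$$

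For the first claim, put $k={\rm rank}\,\Pi-|J|$. The measure $\nu$ is a Gaussian measure of covariance $uI$ on $\ker\Pi_J$, conditioned on an event of probability at least $e^{-Cd}$. By Markov's inequality, it gives mass at least $1/3$ to $\{|\Pi(y-z)|^2\le3uk/4\}$. The unconditioned Gaussian gives this set mass at most $e^{-ck}$. Hence $k\lesssim d$.

For the second claim, $y_l$ is nonnegative and log-concave under $\nu$. Its $L^2$ norm is therefore at most a constant times its mean. Consequently, $(u/2)|(I-\Pi)a_l|^2\le{\rm Var}_\nu(y_l)\lesssim z_l^2$.

**Step 3: The third-order remainder.** Keep $z$ and $\Pi$ fixed. We have
$$\mathcal R_3f_J(x;rU)=\int_0^r\mathcal R_2(D_Uf_J)(x;r'U)\,dr',$$
$$D_Uf_J=D_{\Pi U}f_J+\sum_{l\notin J}\{(I-\Pi)a_l\cdot U\}f_{J\cup l}.$$
By (A.1), (A.8) and the Cauchy–Schwarz inequality, the first term contributes at most
$$Cdu^{-1/2}\,P_{u/2}\|\mathcal R_2f_J^{u/2}(\cdot\,;r'U)\|_2(x)$$
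to the $L^1$ norm of the integrand. By (5.2), this is sufficient for (5.3).

For the remaining terms, put
$$\Psi_J(u')=\sum_{l\notin J}z_lf_{J\cup l}^{u'}(x)=D_zf_J^{u'}(x).$$
By (A.8) and (A.3), with $v=C_3^2r'^2$, they contribute at most
$$Cu^{-1/2}\{Cr^2(d/u)\Psi_J(u)+\Psi_J(u)-\Psi_J(u+v)\}. \tag{A.9}$$
Terms with negligible $f_{J\cup l}^u(x)$ remain negligible in this sum. Indeed, $z_l\le|x_l|+C\sqrt d$, so Gaussian decay gives $z_lf^{u'}_{J\cup l}(x)\le n^Cf^{u'}_{J\cup l}(x)^{1/2}$.

Since $\mathcal O$ is a cone, $f_J^u(x)=u^{-|J|/2}f_J^1(x/\sqrt u)$. Differentiating in $u$ shows that
$$\Psi_J(u')=(D_{z-x}-u'\Delta-|J|)f_J^{u'}(x),$$
and hence
$$2\Psi_J'(u')=\{D_{z-x}\Delta-u'\Delta^2-(2+|J|)\Delta\}f_J^{u'}(x).$$
Use (A.7) for the sum of the $\Delta^2$ terms, and (A.1) and (A.6) for the others. For $u\le u'\le u+v$,
$${\sum}'w_J\Psi_J(u)\lesssim\frac d\tau\Lambda^u(x),\qquad\Big|{\sum}'w_J\Psi_J'(u')\Big|\lesssim\frac{d^2}{\tau^2u}\Lambda^{u'}(x).$$
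Sum (A.9) over $J$, integrate over $r'$, and apply Lemma 5.1. This proves (5.3). $\square$

### A.4. Proof of Lemma 5.3

Integration by parts gives $\mathbb ED_vf(Y)=c_N\mathbb E\{(v\cdot Y_0)f(Y_0)\}$. Here $c_N=1$ for type 1 and $c_N=(N+2)/N$ for type 2. Taking $v=\hat a_j$ and $f(y)=g_j(x+By)$ yields
$$\sum_k\hat\Gamma_{jk}\mathbb E\partial_kg_j(x+\Xi)=c_N\mathbb E\{(\hat a_j\cdot Y_0)g_j(x+\Xi_0)\}.$$
Use this to eliminate the terms $\partial_j^2F$ from $D_hD_{h'}F$.

The coefficient of $g_j$ is $c_Nh_jh_j'(\hat a_j\cdot Y_0)/\hat\Gamma_{jj}$. Since $Y_0$ is sub-Gaussian, this is $O(|h_jh_j'|\sqrt d/\tau)$ outside an event whose contribution is negligible.

The coefficient of $g_{jk}$ is
$$b_{jk}=|\hat a_j||\hat a_k|\big\{(1-\hat\rho)(\hat h_j\hat h_j'+\hat h_k\hat h_k')-(\hat h_j-\hat h_k)(\hat h_j'-\hat h_k')\big\},$$
where $\hat h_j=h_j/|\hat a_j|$ and $\hat\rho$ is the cosine between $\hat a_j$ and $\hat a_k$. We have $|\hat a_j|\asymp\tau$ and $|\hat a_j-\hat a_k|\lesssim\tau|a_j-a_k|$. It follows that
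$$|b_{jk}|\lesssim|a_j-a_k|^2|h|_J|h'|_J.$$

Now $c_J=2b_{jk}/(\vartheta\sin\vartheta)$, and $|a_j-a_k|^2|a_j+a_k|\le2\vartheta\sin\vartheta$. This proves the second bound. Since $|h|_J\lesssim|\Pi_Jh|$, it also proves the first when $\vartheta\le\pi/2$. If $\vartheta>\pi/2$, replace $a_k$ by $-a_k$, which only changes the sign of $b_{jk}$. We obtain $|b_{jk}|\lesssim\sin^2\vartheta\,|\Pi_Jh||\Pi_Jh'|$, as required. $\square$

### A.5. Proof of Lemma 5.4

**Bounds without $\lambda$.** Taking the trace in (5.4) and using Lemma 5.1 gives the bound on $\Delta F^v$. Differentiating (5.4) gives
$$\mathbb E\mathcal TF^u(x+\Xi)=\frac d{6\tau^2}{\sum}'w_J\mathbb ED_{e_J}g_J^u(x+\Xi_J),$$
where $e_J=\mathbb E_U\{c_J(U,U)U\}$ has bounded length. Now (A.1) proves the first part of (5.5).

The vectors $U$ and $G$ have the same first two moments. Thus, for $k=2$ and $k=3$,
$$(S_r-P_{r^2})g_J=\mathbb E\mathcal R_kg_J(\cdot\,;rU)-\mathbb E\mathcal R_kg_J(\cdot\,;rG).$$
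Apply (A.1) with half of the variance, and (5.2) or (5.3) with the other half. This proves (5.6). The first bound in (5.6) holds in the same way for $(P_{r^2}-1)\mathcal TF^u$.

Taylor's formula gives
$$(S_r-1-\tfrac12r^2\Delta-r^3\mathcal T)F^u=\int_0^r(r-r')\,\mathbb E\mathcal R_2(D_U^2F^u)(\cdot\,;r'U)\,dr'.$$
By (5.4), the Cauchy–Schwarz inequality and (5.2), this is $\prec r^4d^2/(\tau^3u)$. Subtracting the same formula for $G$ proves (5.7).

**Bounds involving $\lambda$.** Direct differentiation gives
$$\partial_JH=|J|!\,\beta^{|J|}e^{-\beta\sum_{j\in J}x_j}H^{|J|+1}. \tag{A.10}$$
Let $\{j,k\}$ be opposed, $x\in\mathcal D$, $|r'|\le|r|$ and $0\le\lambda'\le\lambda$. Except with negligible probability, coordinates $j$ and $k$ of $x+r'U+\lambda'V+\sqrt uG$ have sum at least $t/4$. At such a point, (A.10) is at most $2\beta^2e^{-C_1d/4}$. By (A.1), the derivatives of $g_{jk}^u$ are also negligible on $\mathcal D$. Opposed pairs are therefore covered by the extra term in $\prec'$.

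For every other $J$, Lemma 5.3 gives
$$\lambda|c_J(h,h')|\lesssim\frac{\sqrt d}n|h|_J|h'|_J. \tag{A.11}$$
Both $|U|_J$ and $|V|_J$ are at most $C(1+|\Pi_JU|^2)$, so they have bounded moments. This proves the second part of (5.5).

For (5.9), apply $D_U^2$ to (5.4) with $h'=U$. By (A.11), the matrix $\lambda\mathbb E_U\{c_J(h,U)UU^{\rm T}\}$ has operator norm $O(d/\sqrt n)$. Pair it with $\nabla^2g_J$ and use (5.1).

For (5.8), use $\mathbb EV=0$ to write
$$\begin{aligned}(S_{r,\lambda}-S_r-r\lambda\mathcal M)F^u(x)={}&\lambda\int_0^r\mathbb E\mathcal R_1(D_UD_VF^u)(x;r'U)\,dr'\\&+\int_0^\lambda(\lambda-\lambda')\,\mathbb ED_V^2F^u(x+rU+\lambda'V)\,d\lambda'.\end{aligned}$$
By (A.1) and (5.2), the analogue of (5.2) for $\mathcal R_1$ has right side $|r|\sqrt{d/u}/\tau$. The first integral is thus $\prec'r^2d^2/(\tau^3n\sqrt u)$.

For the second integral, (A.10) shows that $g_J^u$ is log-concave and that $\sum_l|\partial_l\log g_J^u|\le5\beta$. The $V_l$ have bounded sub-exponential norms, and $\lambda\beta\le2C_0c_2$ is small. With $\mu=\nabla\log g_J^u(x)$, Hölder's inequality and (A.2) give
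$$\|g_J^u(x+rU+\lambda'V)\|_2\le g_J^u(x)\|e^{r\mu\cdot U}\|_4\|e^{\lambda'\mu\cdot V}\|_4\lesssim g_J^u(x).$$
By (A.11), the second integral is $\prec'd^2/(\tau^2n^2)$.

Combine these estimates with (5.7). It remains to change $F^u$ to $F^{u+r^2}$ in the terms $r^3\mathcal T$ and $r\lambda\mathcal M$. By the bound for $(P_{r^2}-1)\mathcal TF^u$, together with (5.1) and (A.11), the cost is at most
$$C\,\frac{|r|^5d^{5/2}}{\tau^3u^{3/2}}+C\,\frac{|r|^3d^{5/2}}{\tau^3nu}.$$
Since $|r|\sqrt{d/u}\lesssim1$ and $2r^2/n\le r^4+n^{-2}$, this proves (5.8). $\square$

## Appendix B. Proof of Proposition 3.1

(a) Given the noise, the $p$ sample correlations are independent. After multiplication by $\sqrt n$, each has density $c_n(1-x^2/n)_+^{(n-4)/2}$, with $c_n\le(2\pi)^{-1/2}$. For $n\ge8$ and $x^2\ge32$, this density is at most $\phi(x)e^{-x^4/(16n)}$.

Choose $t$ with $2\{1-\Phi(t)\}=1/p$, so that $t^2\asymp\log p$. For large $p$, each scaled correlation exceeds $t$ in absolute value with probability $\eta\le p^{-1}e^{-t^4/(16n)}$. By convexity,
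$$\rho_n\ge(1-\eta)^p-(1-1/p)^p\ge e^{-1}\big(1-e^{-t^4/(16n)}\big).$$
This proves (a).

(b) The event $\sum_i\varepsilon_iX_i=0$ has probability at least $cn^{-1/2}$. Given this event, the sums $\sum_i\varepsilon_i$ and $\sum_iX_i$ are distributed as $T_1+T_2$ and $T_1-T_2$, where $T_1,T_2$ are independent sums of $n/2$ random signs. The conditional law of $n\hat R_n$ therefore converges to that of $|Z_1Z_2|$, for independent standard normal $Z_1,Z_2$.

For fixed $\eta>0$, evaluating the two distribution functions at $\eta/\sqrt n$ gives
$$\sqrt n\,\rho_n\ge c\,\mathbb P(|Z_1Z_2|\le\eta)-\eta-o(1).$$
Since $\mathbb P(|Z_1Z_2|\le\eta)/\eta\to\infty$ as $\eta\downarrow0$, a small enough $\eta$ proves (b). $\square$
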